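# STRUCTURE AND APPROXIMATION OF EFFICIENT SOLUTIONS IN STATIONARY INFINITE HORIZON LINEAR PROGRAMMING UNDER BOUNDED REACHABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study undiscounted infinite horizon linear programs with bounded states and stationary, rational data, in which any state can be reached from any other in bounded time. No uniqueness or non-degeneracy is required. We show that the least cost of joining two states in $N$ periods is the sum of a linear function of $N$, a quasi-periodic function of $N$, and an error $O(N^{-\alpha})$, where $\alpha>0$ depends on the problem. We identify the *efficient* solutions (those which reach each of their states at least cost) as the least total cost solutions for a finite dimensional family of prices at infinity. For each such problem, a horizon polynomial in $1/\epsilon$ yields a solution which stays within $\epsilon$ of efficiency forever. On the other hand, no single exponent serves in all dimensions, and one such problem has no computable efficient solution. Without reachability, every computable solution may lose at a linear rate. An application is given to multi-product production planning with constant demand.

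## 1. Introduction

We study linear programs which extend over infinitely many periods, with the same data in each period and no discounting. Total costs then typically diverge, and another criterion is needed. A basic one is *efficiency*, or finite optimality [8]: no initial segment of the solution can be replaced by a cheaper one ending in the same state. Schochetman and Smith [16] proved that efficient solutions exist whenever the mappings from decisions to states are open, and this covers linear programs. They also showed that a unique efficient solution is a limit of finite horizon solutions. Their rate of convergence, however, concerns the feasible regions only. It does not say how long a horizon is needed to be nearly efficient, or what the efficient solutions are when there are many.

For finitely many states and stationary data, such questions are governed by the cyclicity theorem [3]. Under reachability, the least $N$-period cost is eventually a linear plus a periodic function of $N$. For continuous controls, the classical tool is the price system supporting an optimal steady state [5]. Convergence results for truncated problems usually rely on discounting [6], or on *strict dissipativity* [7], under which every departure from the steady state incurs a loss at these prices. Linear programs need not have this property. Their zero-loss transitions form a polytope, McKenzie's von Neumann facet [11,12], on which a solution may oscillate forever. General results on non-expansive mappings, in the manner of [4], give asymptotic almost periodicity. They give neither the frequencies nor a rate, and we know of no earlier rate which covers the degenerate case.

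In this paper, we prove a cyclicity theorem for linear programs with bounded states, rational data and bounded reachability. Periodicity is replaced by quasi-periodicity, with at most as many frequencies as state variables, and the error is $O(N^{-\alpha})$. The same methods describe all efficient solutions. They also show that steering to a suitable steady state in $N$ periods loses only $O(N^{-\alpha})$ over the entire infinite horizon. The rate rests on Baker's theorem on linear forms in logarithms [1], which is also used in the study of linear recurrences [14]. Some arithmetic is unavoidable, since convergence can be arbitrarily slow for real data.

The exponent and constants depend on the problem, and we do not bound them in terms of the size of its data. Moreover, the approximation is in cost, not in decisions. This is necessarily so, since we construct a problem with one-period reachability and no computable efficient solution. A second construction shows that, without reachability, even the approximation in cost can fail for every algorithm.

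Section 2 sets out the model and its steady state prices. Section 3 contains the structure and approximation theorems, and section 4 the two constructions. Section 5 treats production planning.

*Mathematics Subject Classification.* Primary 90C05, Secondary 90C39, 11J86, 03D78.

*Key words and phrases.* efficient solutions, infinite horizon linear programming, quasi-periodicity, computability, production planning.

## 2. Problem Formulation

Decisions are taken in periods $j=1,2,\ldots$, and we identify each decision with the state to which it leads. A *stationary linear program* consists of the following data, all of which are rational:

- a polytope $S\subseteq\mathbb R^n$ of *states*, where $n\ge1$, and an *initial state* $s_0\in S$;
- a polytope $D\subseteq S\times S$ of *feasible transitions*, in which every state has a successor;
- a *cost function* $c:D\to\mathbb R$, which is the maximum of finitely many affine functions, called its *pieces*.

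A model with separate bounded controls, linear constraints, linear dynamics and linear costs takes this form upon minimizing over the controls which effect a given transition.

A *path* is a sequence whose consecutive pairs lie in $D$. A *strategy* is a path $x=(x_j)_{j\ge0}$ with $x_0=s_0$. Put
$$C_N(x)=\sum_{j=1}^N c(x_{j-1},x_j),$$
and let $V_N(s,t)$ be the least cost of an $N$-period path from $s$ to $t$, or $\infty$ if there is none. The *loss* of a strategy through period $N$ is
$$\Delta_N(x)=C_N(x)-V_N(s_0,x_N).$$
It is non-negative and non-decreasing in $N$.

**Efficiency:** A strategy $x$ is *$\epsilon$-efficient* if $\Delta_N(x)\le\epsilon$ for all $N$. It is *efficient* if this holds with $\epsilon=0$.

The $N$-period paths from $s_0$ form a polytope, and a linear mapping of a polytope onto its image is open [18]. Thus the mappings from paths to final states are open, and efficient strategies exist by [16, Theorem 3.5].

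**Bounded Reachability:** There is an integer $R\ge1$ such that $V_R$ is finite on $S\times S$.

This is a stationary form of the condition used in [15]. We assume it through the end of section 3.

**2.1 Lemma.** *The functions $V_N$, $N\ge 2R$, have a common Lipschitz constant on $S\times S$.*

*Proof.* The function $V_R$ is finite, convex and piecewise affine, hence Lipschitz. Now use
$$V_N(s,t)=\min_{a,b}\big(V_R(s,a)+V_{N-2R}(a,b)+V_R(b,t)\big).\qquad\square$$

Averaging the transitions of a strategy shows that $D$ contains a pair $(s,s)$. Let $\mu$ be the least cost of such a pair. The next lemma is a strictly complementary form of the usual price support.

**2.2 Lemma.** *There are rational vectors $p$ and $e$ such that*
$$\tilde c(s,t)=c(s,t)-\mu+p\cdot(s-t)\ \ge\ 0,\qquad\forall (s,t)\in D,$$
*and $(e,e)$ lies in the relative interior of the polytope $Z=\{(s,t)\in D:\tilde c(s,t)=0\}$.*

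*Proof.* Let $Y=\{(t-s,\gamma):(s,t)\in D,\ \gamma\ge c(s,t)\}$. Let $Y_0$ be the face of this polyhedron which has $(0,\mu)$ in its relative interior. By the minimality of $\mu$, we have $(0,\mu+1)\notin Y_0$. Hence a rational affine function which is non-negative on $Y$, and vanishes there exactly on $Y_0$, can be scaled to the form $\gamma-\mu-p\cdot v$.

The affine mapping $(s,t)\to(t-s,\ \mu+p\cdot(t-s))$ carries $Z$ onto $Y_0$, and so carries relative interior onto relative interior. Thus the relative interior of $Z$ meets the diagonal. It does so in a rational point, since $Z$ is rational. □

Replacing $c$ by $\tilde c$ adds $p\cdot(s-t)-N\mu$ to $V_N(s,t)$ and leaves all losses unchanged. We call the problem *normalized* if this has been done and the origin has been moved to $e$. In that case, the $V_N$, $N\ge2R$, are non-negative and uniformly bounded, since a path can wait at $0$ at no cost.

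Let $L$ be the linear span of $Z$ in the normalized problem. Choose rational $m\times n$ matrices $E,F$ with
$$L=\{(s,t):Et=Fs\}.$$
The *critical roots* $\lambda_1,\ldots,\lambda_k$ are the complex numbers $z$ of modulus one at which the rank of $E-zF$ is less than its maximum over $\mathbb C$. They are zeros of a non-zero minor, so they are algebraic and $0\le k\le n$. Write $\lambda^N=(\lambda_1^N,\ldots,\lambda_k^N)$, and let $G$ be the closure of $\{\lambda^N:N\ge0\}$. Then $G$ is a compact group, each point of which is a limit of powers $\lambda^N$ with $N\to\infty$. If $k=0$, then $G$ is a single point.

## 3. Structure and Approximation of Efficient Optima

Until Theorem 3.7, and in the proofs of the theorems, the problem is normalized. Constants implied by $O(\cdot)$ depend only on the problem. We use an accuracy parameter $0<\delta\le\frac12$. A quantity is *polynomially bounded* if it is at most $\delta^{-\gamma}$, with $\gamma$ depending only on the problem.

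We will attach to each path a finite dimensional *phase*, which is constant on two-sided paths of zero cost. We then show that the cost of passing from one cheap path to another is governed by their phases, and that a polynomially bounded time suffices for the passage.

We begin with the problem as it appears near the origin. Let $K$ be the cone generated by $D$, and let $c_0$ be the maximum of the pieces of $c$ which vanish at the origin. Then $c_0\le c$ on $D$. There is also an $r>0$ such that each point of $K$ of norm at most $r$ lies in $D$ and satisfies $c=c_0$. Hence $c_0$ is sublinear and non-negative on $K$, and vanishes there exactly on $L$.

It follows that $K$, and $c_0$ on $K$, are invariant under translation by $L$. So there are a convex cone $K'\subseteq\mathbb R^m$ and a sublinear function $\rho$ on $K'$ with
$$(s,t)\in K\iff Et-Fs\in K',\qquad c_0(s,t)=\rho(Et-Fs).$$
By compactness, $\rho(w)$ lies between two positive multiples of $|w|$.

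A *cone path* is a sequence whose consecutive pairs lie in $K$, with cost measured by $c_0$. Sums of cone paths are cone paths, and their cost is subadditive. Their states lie in the cone $S_0$ generated by $S$. By scaling and bounded reachability:

**(1)** For $b\in S_0$, there are $R$-period cone paths from $b$ to $0$ and from $0$ to $b$ whose costs and states are $O(|b|)$.

The *forcing* of a sequence $x_0,\ldots,x_N$ is the vector polynomial
$$w=\sum_{j=1}^N w_jz^{j-1},\qquad w_j=Ex_j-Fx_{j-1}.$$
A polynomial is *admissible* if its coefficients lie in $K'$. Its cost is then $\rho(w)=\sum_j\rho(w_j)$. For any polynomial, put $\|w\|=\sum_j|w_j|$.

As in linear systems theory, we form the module
$$\mathcal M=\mathbb R[z]^m\big/(E-zF)\,\mathbb R[z]^n.$$
Let $[w]$ be the image of $w$ in $\mathcal M$, and put $\theta(s)=[Fs]$. For a sequence with forcing $w$, we have $(E-zF)\sum_{j=1}^Nx_jz^{j-1}=w+Fx_0-z^NFx_N$. Therefore
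$$[w]=z^N\theta(x_N)-\theta(x_0).\tag{2}$$

Let $\Lambda\subseteq S_0$ be the subspace of points which lie on two-sided infinite sequences with all transitions in $L$. Put $T=\theta(\Lambda)$. By (2), multiplication by $z$ maps $T$ onto itself, and so defines an invertible operator $A$ on $T$. Write
$$T=T_<\oplus T_1\oplus T_>,$$
according as the eigenvalues of $A$ have modulus less than, equal to, or greater than one.

On $T_1$ we have $A=A_s\exp J$, where $A_s$ is semisimple, $J$ is nilpotent, and the two commute. Choose $\beta_0,\ldots,\beta_n$ so that $f'(0)=\sum_i\beta_if(i)$ for all polynomials $f$ of degree at most $n$. Taking $f(u)=\exp(uWJ)$ gives, for each integer $W\ge1$,
$$J=\frac1W\sum_{i=0}^n\beta_iA_s^{-iW}A^{iW}\qquad\text{on }T_1.\tag{3}$$

Define
$$\overline T=T\big/(T_<\oplus JT_1\oplus T_>).$$
We call the image in $\overline T$ of an element of $T$ its *class*. The operator $A$ induces a semisimple operator $U$ on $\overline T$ with eigenvalues of modulus one. We give $\overline T$ a Euclidean norm for which $U$ is an isometry. For $s\in\mathbb R^n$, let $\pi(s)$ be the class of $\theta(a)$, where $a$ is the orthogonal projection of $s$ on $\Lambda$. The *phase* of a sequence $x$ at time $j$ is
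$$\phi_j(x)=U^j\pi(x_j).$$

Write $x_j=a_j+b_j$, with $a_j$ the projection on $\Lambda$. The subspaces of points admitting $i$ forward steps in $L$ decrease with $i$ and are constant from $i=n$ on. The same holds for backward steps. So if $w_i=0$ for $|i-j|\le n$, then $x_{j-1},x_j\in\Lambda$ and $A\theta(x_j)=\theta(x_{j-1})$. By linearity, every sequence therefore satisfies
$$|b_j|+|A\theta(a_j)-\theta(a_{j-1})|+|\phi_j(x)-\phi_{j-1}(x)|=O\Big(\sum_{|i-j|\le n}|w_i|\Big).\tag{4}$$

**3.1 Lemma.** *The eigenvalues of $U$ are critical roots. Moreover, there is an integer $\nu\ge1$ such that the following hold for each vector polynomial $v$ of degree at most $N$, where $N\ge1$.*

*(i) If $[v]=0$, then $v=(E-zF)u$, with $\deg u\le N+\nu$ and $\|u\|=O(N^\nu\|v\|)$.*

*(ii) If $[v]\in T$, then $[v]=O(2^{\nu N}\|v\|)$, and the component of $[v]$ in $T_1$ is $O(N^\nu\|v\|)$.*

*Proof.* Use the Smith form $E-zF=P_1(z)\Sigma(z)P_2(z)$. Here $P_1,P_2$ have polynomial inverses, and $\Sigma$ is diagonal with non-zero entries $d_i(z)$.

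For (i), it suffices to bound an exact division by a factor $z-\zeta$. Divide from the top if $|\zeta|\le1$, and from the bottom otherwise. Each coefficient of the quotient is then bounded by the norm of the dividend. So each division multiplies the norm by at most the degree.

The Smith form also shows that $\mathcal M$ is the direct sum of a free module and a finite dimensional torsion module. On the latter, the eigenvalues of $z$ are the zeros of the $d_i$. The torsion module contains $T$, which proves the first claim. For (ii), project $[v]=\sum_j z^{j-1}[v_j]$ on the torsion module. There the powers of $z$ grow at most exponentially, and at most polynomially on the part with eigenvalues of modulus one. □

The next lemma is where we need rationality. We use Baker's theorem in the following form [1, Theorem 3.1]. *For non-zero algebraic numbers $\lambda_1,\ldots,\lambda_k$, there is a $\gamma$ such that, for all integers $h_i$, the product $\prod_i\lambda_i^{h_i}$ either equals $1$ or differs from $1$ by at least $(2+\max_i|h_i|)^{-\gamma}$.* The kernel below is a variant of the Bochner–Fejér kernel [2].

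**3.2 Lemma.** *There is a non-negative function $\kappa(j)=\sum_{\chi\in X}\kappa_\chi\chi^j$ on the integers, where $X$ is a finite subset of the unit circle closed under inversion, such that:*

*(i) $\sum_\chi|\kappa_\chi|$ is polynomially bounded, and so is $|\chi-\lambda_i|^{-1}$ whenever $\chi\in X$ and $\chi\ne\lambda_i$;*

*(ii) on every interval of integers longer than a polynomially bounded threshold, the average of $\kappa(j)$ is $1+O(\delta)$, and that of $\kappa(j)\|U^j-I\|$ is $O(\delta)$.*

*In particular, every integer power of $U$ is within $O(\delta)$ of a power with non-negative, polynomially bounded exponent.*

*Proof.* Let $q=\lceil\delta^{-3}\rceil$ and
$$f(j)=\prod_{i=1}^k\Big|\frac{1+\lambda_i^j}{2}\Big|^{2q}.$$
The binomial expansion writes $f(j)$ as a convex combination of terms $\chi^j$, where $\chi=\prod_i\lambda_i^{h_i}$ and $|h_i|\le q$. The total weight $\bar f$ of the terms with $\chi=1$ is at least that of $h=0$, hence at least $(2q+1)^{-k}$. Put $\kappa=f/\bar f$.

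Baker's theorem gives (i), and also a polynomial bound on $|\chi-1|^{-1}$ for $\chi\ne1$. Summing geometric series then gives the first part of (ii). If $|\lambda_i^j-1|\le\delta$ for all $i$, then $\|U^j-I\|=O(\delta)$. Otherwise,
$$\kappa(j)\le(2q+1)^k(1-\delta^2/4)^q=O(\delta).$$
This gives the second part. To approximate $U^l$, apply (ii) to an interval beginning at $-l$. □

We now define the cost of a change of phase:
$$\Psi(\tau)=\inf\{\rho(w):w\text{ is admissible and }[w]\in T\text{ has class }\tau\},\qquad\tau\in\overline T.$$
Applying (1) and (2) to a path from $-a$ to $0$, where $a\in\Lambda$, we obtain:

**(5)** Each $\sigma\in T$ equals $[w]$ for an admissible $w$ of degree less than $R$ and cost $O(|\sigma|)$.

Thus $\Psi$ is finite, non-negative and sublinear, hence Lipschitz. Multiplication by $z$ shows that $\Psi(U\tau)\le\Psi(\tau)$. Equality holds, since $U^{-1}$ is a limit of positive powers of $U$.

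Any segment $x_i,\ldots,x_j$ of a cone path can be *closed*, as follows. Let $w$ be its forcing. Since $b_i,b_j\in S_0$, (1) gives cone paths from $0$ to $b_i$ and from $b_j$ to $0$. Let their forcings be $w'$ and $w''$, and put $\xi=w'+z^Rw+z^{R+j-i}w''$. By (2),
$$[\xi]=z^R\big(z^{j-i}\theta(a_j)-\theta(a_i)\big)\in T,$$
and this has class $U^{R-i}(\phi_j(x)-\phi_i(x))$. Consequently,
$$\Psi\big(\phi_j(x)-\phi_i(x)\big)\ \le\ \rho(\xi)\ \le\ \rho(w)+O(|b_i|+|b_j|).\tag{6}$$

**3.3 Lemma.** *For each $\tau\in\overline T$, there is an admissible $\xi$ of polynomially bounded degree such that $[\xi]\in T$ has class $\tau$, and $\rho(\xi)\le\Psi(\tau)+O(\delta|\tau|)$.*

*Proof.* We may assume $|\tau|=1$. Choose $w$ as in the definition of $\Psi$, with $\rho(w)\le\Psi(\tau)+\delta=O(1)$. Write $[w]=-\theta(a)$, with $a\in\Lambda$. Then $w+Fa=(E-zF)u$ for some $u$. The coefficients of $u$ form a cone path $x$ from $x_0=a$ which has forcing $w$ and is eventually zero. Extend it backwards within $\Lambda$ by transitions in $L$. Its phase is $-\tau$ for $j\le0$, and is $0$ for large $j$.

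By (4), $\sum_j|b_j|=O(1)$. Let $W=\lceil1/\delta\rceil$. Some residue class modulo $W$ contributes only $O(\delta)$ to this sum. Cut $x$ at the times in that class, and close finitely many consecutive segments, running from a negative time until $x$ has become zero. We obtain admissible polynomials $\xi_l$ of degree less than $W+2R$, with classes $\tau_l$, and integers $m_l$, such that
$$\sum_l\rho(\xi_l)\le\Psi(\tau)+O(\delta),\qquad\sum_lU^{m_l}\tau_l=\tau.$$

Lemma 3.1(ii) gives $\sum_l|\tau_l|=O(W^\nu)$. Apply Lemma 3.2 with $\delta W^{-\nu}$ in place of $\delta$. This gives polynomially bounded $m_l'\ge0$ with $\|U^{m_l'}-U^{m_l}\|=O(\delta W^{-\nu})$. The class of $[\sum_lz^{m_l'}\xi_l]$ is then $\tau+O(\delta)$. We remove the error by (5). □

Let $\Lambda_0$ be the subspace of all $a\in\Lambda$ with $\theta(a)\in T_1$ and $J\theta(a)=0$. For such $a$, all the vectors $A^j\theta(a)$, $j\in\mathbb Z$, are $O(|a|)$.

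**3.4 Lemma.** *There is a polynomially bounded $N_1$ such that any $s,t\in S$ are joined by an $N_1$-period cone path with polynomially bounded states and cost at most*
$$\Psi\big(U^{N_1}\pi(t)-\pi(s)\big)+O\big(\delta+\operatorname{dist}(s,\Lambda_0)+\operatorname{dist}(t,\Lambda_0)\big).$$

*Proof.* Let $a,a'$ be the projections of $s,t$ on $\Lambda_0$. By (1), we can join $s-a$ to $t-a'$ through $0$ within the stated error. So it suffices to join $a$ to $a'$. We take $N_1=2M$, with $M$ chosen below.

The vector $\sigma=A^M\theta(a')-A^{-M}\theta(a)$ is $O(1)$. Take $\xi$ from Lemma 3.3 for its class. Then $\deg\xi\le d$, where $d$ is polynomially bounded and independent of $M$. By Lemma 3.1(ii),
$$\sigma-[\xi]=\sigma_<+J\sigma_1+\sigma_>,$$
where $\sigma_<\in T_<$ and $\sigma_>\in T_>$ are $O(2^{\nu d})$, and $\sigma_1\in T_1$ is $O(d^\nu)$. By (3), the right side equals
$$A^{-W}\big(A^W\sigma_<\big)+\sum_{i=0}^nA^{iW}\big(\beta_iW^{-1}A_s^{-iW}\sigma_1\big)+A^W\big(A^{-W}\sigma_>\big).$$
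For a suitable polynomially bounded $W$, each vector in parentheses is $O(\delta)$.

Put $M=nW+d+R+\nu+2$ and $N'=2M-\nu-2$. Realize each vector in parentheses by (5), and multiply by the appropriate non-negative power of $z$. This gives an admissible $\eta$ of cost $O(\delta)$ with $[\eta]=z^M(\sigma-[\xi])$. Hence $w=z^M\xi+\eta$ is admissible, has degree at most $N'$, and satisfies
$$[w]=z^{2M}\theta(a')-\theta(a),\qquad\rho(w)\le\Psi\big(U^{2M}\pi(a')-\pi(a)\big)+O(\delta).$$

It remains to recover a path. Choose $y_{N'},\ldots,y_{2M}=a'$ in $\Lambda$, of norm $O(1)$, with transitions in $L$. By (2) and Lemma 3.1(i),
$$w+Fa-z^{N'}Fy_{N'}=(E-zF)\sum_{j\ge1}u_jz^{j-1},$$
where the $u_j$ are polynomially bounded and vanish for $j\ge2M$. Put $x_0=a$, $x_j=u_j$ for $1\le j\le N'$, and $x_j=u_j+y_j$ for $N'<j\le2M$. Comparing coefficients shows that $x$ has forcing $w$. It ends at $a'$. □

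We return to paths in $D$. Call a path *quiet* on an interval if its cost there is at most $\delta^n$. By (4), its phases at times more than $n$ periods from both ends agree to within $O(\delta)$. We refer to any of these as its phase on the interval.

The cone path of Lemma 3.4 may leave $S$. We overcome this by sending only a small fraction of the state along it at a time.

**3.5 Lemma.** *There is a polynomially bounded $N_2$ with the following property. If paths $x$ and $y$ are quiet on an interval $[i,i']$ of length at least $N_2$, with phases $\tau$ and $\tau'$ respectively, then*
$$V_{i'-i}(x_i,y_{i'})\le\Psi(\tau'-\tau)+O(\delta).$$

*Proof.* Let $W=\lceil1/\delta\rceil$ and $N_0=nW+n+1$. We first show that $\operatorname{dist}(x_j,\Lambda_0)=O(\delta)$ when $j$ is at least $N_0$ from both ends. The same will hold for $y$.

The vectors $\sigma_l=\theta(a_l)$ are $O(1)$. By (4), $b_j=O(\delta^n)$, and the errors $A\sigma_l-\sigma_{l-1}$, $|l-j|\le nW$, have total norm $O(\delta^n)$. Taking components, we obtain:

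- in $T_<$, $\ \sigma_j=A^W\sigma_{j+W}+O(\delta^n)=O(\delta)$;
- in $T_>$, $\ \sigma_j=A^{-W}\sigma_{j-W}+O(\delta^n)=O(\delta)$;
- in $T_1$, $\ A^{lW}\sigma_j=\sigma_{j-lW}+O(W^n\delta^n)=O(1)$ for $0\le l\le n$, so that $J\sigma_j=O(\delta)$ by (3).

This proves the claim.

Now choose a polynomially bounded integer $Q$ such that the transitions of the cone paths in Lemma 3.4 have norm at most $r\delta Q$. Put $N_2=QN_1+2N_0$ and $j_l=i+N_0+lN_1$. For $1\le l\le Q$, let $v^l$ be such a cone path on $[j_{l-1},j_l]$, from $x_{j_{l-1}}$ to $y_{j_l}$. By the invariance of $\Psi$, its cost is at most $\Psi(\tau'-\tau)+O(\delta)$. On this block, use the sequence
$$\frac{1-\delta}{Q}\Big((Q-l)\,x+(l-1)\,y+v^l\Big).$$
Before the first block use $(1-\delta)x$, and after the last use $(1-\delta)y$. The definitions agree at the times $j_l$.

Each resulting transition is a convex combination of $(0,0)$ and transitions of $x$, of $y$ and, in block $l$, of $(1-\delta)v^l/(\delta Q)$. The last of these has weight $\delta$ and norm at most $r$, so it lies in $D$ and has $c=c_0$. We thus have a path from $(1-\delta)x_i$ to $(1-\delta)y_{i'}$. By convexity, its cost is at most $2\delta^n$ plus the average cost of the $v^l$. Lemma 2.1 removes the factors $1-\delta$. □

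We also need to be able to hold a phase indefinitely at no cost.

**3.6 Lemma.** *There is a polynomially bounded $N_3$ with the following property. If a path $x$ is quiet on an interval of length at least $N_3$, with phase $\tau$, then there is a two-sided infinite path with all transitions in $Z$ whose constant phase is $\tau+O(\delta)$.*

*Proof.* Let $\mathcal I$ consist of the $W$ times in the interval which are more than $n$ from both ends. We take $N_3$, and hence $W$, large enough for the estimates below. Put
$$y'_l=\frac1W\sum_{j\in\mathcal I}\kappa(l-j)\,x_j=\sum_{\chi\in X}\kappa_\chi\chi^l\hat x(\chi),\qquad\hat x(\chi)=\frac1W\sum_{j\in\mathcal I}\chi^{-j}x_j.$$
Summation by parts gives $(E-\chi^{-1}F)\hat x(\chi)=O(1/W)$.

By Lemma 3.2(i), the non-zero values $d_i(\chi^{-1})$ in the Smith form have polynomially bounded reciprocals. So the distance from $\hat x(\chi)$ to the kernel of $E-\chi^{-1}F$ is at most $1/W$ times a polynomially bounded quantity. Replace each $\hat x(\chi)$ by its projection on this kernel, and take real parts. For a polynomially bounded choice of $N_3$, we obtain a sequence $y''$ with all transitions in $L$ and $\sup_l|y''_l-y'_l|\le\delta$.

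By Lemma 3.2, the pair $(y'_{l-1},y'_l)$ is within $O(\delta)$ of a convex combination of the transitions $(x_{j-1},x_j)$, $j\in\mathcal I$. That combination lies in $D$ and costs at most $\delta^n$. Hence the transitions of $y''$ violate each of the finitely many affine inequalities defining $Z$ by $O(\delta)$.

The inequalities which are tight at the origin hold on all of $L$, since the origin is in the relative interior of $Z$. The others are restored on dividing $y''$ by a factor $1+O(\delta)$. This gives a path $y$ with transitions in $Z$. By (4), its phase is constant. By Lemma 3.2(ii), it equals
$$\pi(y_0)=\frac1W\sum_{j\in\mathcal I}\kappa(-j)\,U^{-j}\phi_j(x)+O(\delta)=\tau+O(\delta).\qquad\square$$

We can now prove the first of our main results, which is the cyclicity theorem for continuous controls.

**3.7 Theorem.** *For each stationary linear program with rational data and bounded reachability, there are an $\alpha>0$ and a Lipschitz function $H:S\times S\times G\to\mathbb R$ such that*
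$$V_N(s,t)=N\mu+H(s,t,\lambda^N)+O(N^{-\alpha}),$$
*uniformly for $s,t\in S$ and $N\ge R$.*

*Proof.* Let $B\ge1$ bound the normalized $V_N$, $N\ge2R$. Put $N_4=\max(N_2,N_3)$ and $N_5=2N_4\lceil B\delta^{-n}\rceil$. We claim that
$$|V_N(s,t)-V_M(s,t)|=O\big(\delta+|\lambda^N-\lambda^M|\big),\qquad\forall M,N\ge N_5.\tag{7}$$

Let $x$ be a least cost $M$-period path from $s$ to $t$. It is quiet on some interval $\mathcal I$ of length $N_4$ within its first $N_5/2$ periods. It is also quiet on such an interval $\mathcal I'$ within its last $N_5/2$ periods. Let $\tau,\tau'$ be its phases on these intervals. By (4) and (6), the cost of $x$ from the start of $\mathcal I$ to the end of $\mathcal I'$ is at least $\Psi(\tau'-\tau)-O(\delta)$.

Let $y$ be the path of Lemma 3.6, with phase $\tau+O(\delta)$. Let $x'_j=x_{j+M-N}$. Then $x'_N=t$, and $x'$ is quiet on $\mathcal I''=\mathcal I'+N-M$, with phase $U^{N-M}\tau'$. We build an $N$-period path from $s$ to $t$ as follows, using Lemma 3.5 twice:

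- follow $x$ to the start of $\mathcal I$;
- pass to $y$ during $\mathcal I$, at cost $O(\delta)$;
- follow $y$ to the start of $\mathcal I''$, at no cost;
- pass to $x'$ during $\mathcal I''$, at cost at most $\Psi(U^{N-M}\tau'-\tau)+O(\delta)$;
- follow $x'$ to $t$.

Since $\Psi$ is Lipschitz and $\tau'=O(1)$, this gives
$$V_N(s,t)\le V_M(s,t)+O\big(\delta+\|U^N-U^M\|\big).$$
By Lemma 3.1, $\|U^N-U^M\|=O(|\lambda^N-\lambda^M|)$. Interchanging $M$ and $N$ proves (7).

By (7), $V_M(s,t)$ has a limit $H(s,t,g)$ as $M\to\infty$ with $\lambda^M\to g$, and this limit is Lipschitz in $g$. It is Lipschitz in $(s,t)$ by Lemma 2.1. Letting $\lambda^M\to\lambda^N$ in (7) gives $V_N(s,t)-H(s,t,\lambda^N)=O(\delta)$ for $N\ge N_5$.

Choose $\gamma>0$ with $N_5\le\delta^{-\gamma}$. For large $N$, take $\alpha=1/\gamma$ and $\delta=N^{-\alpha}$. The finitely many remaining $N$ affect only the constant. Undoing the normalization completes the proof. □

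Our second main result describes all efficient strategies. Let $\tilde C(x)=\sum_{j\ge1}\tilde c(x_{j-1},x_j)$. Following [5], call a strategy *good* if this sum is finite. By (4), a good strategy has a limiting phase $\phi_\infty(x)$ in $\overline T$, a space of dimension at most $n$.

**3.8 Theorem.** *In a stationary linear program with bounded reachability, a strategy $x$ is efficient if and only if it is good and there is a linear functional $q$ on $\overline T$ such that $x$ minimizes*
$$\tilde C(y)-q(\phi_\infty(y))$$
*over all good strategies $y$. In particular, if there are no critical roots, then the efficient strategies are exactly the minimizers of $\tilde C$.*

*Proof.* Replacing an initial segment by a cheaper one with the same final state lowers $\tilde C$ and preserves $\phi_\infty$. So the condition is sufficient.

Let $x$ be efficient. It is good, since the $V_N$ are bounded. If $y$ is good, then both are quiet on all sufficiently late intervals. Compare $x$ with the strategy which follows $y$ and then passes to $x$ by Lemma 3.5. Letting the time of passage tend to infinity, and then $\delta\to0$, we get
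$$\tilde C(x)\le\tilde C(y)+\Psi\big(\phi_\infty(x)-\phi_\infty(y)\big).$$
Thus the finite convex function $f(\tau)=\inf_y\{\tilde C(y)+\Psi(\tau-\phi_\infty(y))\}$, with $y$ ranging over good strategies, takes the value $\tilde C(x)$ at $\phi_\infty(x)$. If $q$ is a subgradient there, then
$$\tilde C(y)\ \ge\ f(\phi_\infty(y))\ \ge\ \tilde C(x)+q\big(\phi_\infty(y)-\phi_\infty(x)\big).$$
Finally, $\overline T=0$ when there are no critical roots, by Lemma 3.1. □

We turn to finite horizon procedures. Let $e$ be as in Lemma 2.2, and let $N\ge R$. A *fixed horizon strategy* follows a least cost $N$-period path from $s_0$ to $e$, and then stays at $e$. It is found by solving one finite linear program, and may be taken rational. A *rolling horizon strategy* takes, in every period, the first step of a least cost $N$-period path from the current state to $e$. Ties may be broken in any way.

**3.9 Theorem.** *Under the hypotheses of Theorem 3.7, all fixed and rolling horizon strategies with horizon $N$ are $O(N^{-\alpha})$-efficient. Thus, for $0<\epsilon\le1$, a horizon $O(\epsilon^{-1/\alpha})$ suffices for $\epsilon$-efficiency.*

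*Proof.* The normalized $V_N(s,0)$ decrease to a limit $h(s)$. So $H(s,0,\cdot)=h(s)$, and $V_N(s,0)-h(s)=O(N^{-\alpha})$.

For a fixed horizon strategy and $M\ge N$, we have $\Delta_M\le V_N(s_0,0)-h(s_0)$. The same bound holds for smaller $M$, since the loss is non-decreasing.

For a rolling horizon strategy $x$,
$$c(x_{j-1},x_j)+V_N(x_j,0)\ \le\ c(x_{j-1},x_j)+V_{N-1}(x_j,0)\ =\ V_N(x_{j-1},0).$$
Summing gives $C_M(x)+h(x_M)\le V_N(s_0,0)$. Also $h(s_0)\le V_M(s_0,x_M)+h(x_M)$. So once more $\Delta_M(x)\le V_N(s_0,0)-h(s_0)$. □

**3.10 Example.** No exponent in Theorem 3.7 is valid in all dimensions, and the rate need not be geometric.

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, with multiplication taken componentwise. Let $\zeta_1,\ldots,\zeta_d$ be multiplicatively independent elements of $\mathbb Q(i)$ of modulus one. For example, take quotients of conjugate Gaussian primes lying over distinct primes congruent to $1$ modulo $4$. Let
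$$S=[-1,1]^{2d},\qquad D=S\times S,\qquad c(s,t)=\|t-\zeta s\|_*.$$
Here the unit ball of $\|\cdot\|_*$ is the convex hull of $\pm\mathbf 1=\pm(1,\ldots,1)\in\mathbb C^d$ and $\pm\frac12$ times the real coordinate vectors.

Let all components of $\omega$ have modulus one. From $\omega$, we can rotate at no cost until we are close to $\mathbf 1$, and then jump to $0$. So $\lim_NV_N(\omega,0)\le1$.

Let $r_N$ be the distance from $\omega$ to the set $\{\pm\zeta^{-j}:1\le j\le N\}$, and put $q_j=\zeta^j\omega/d$. Every $N$-period path from $\omega$ to $0$ satisfies $\sum_j\langle q_j,x_j-\zeta x_{j-1}\rangle=-1$. On the other hand,
$$|\langle q_j,v\rangle|\le\max\Big(\frac12,\ 1-\frac{r_N^2}{2d}\Big)\|v\|_*,\qquad 1\le j\le N.$$
Since $r_N^2\le2d$, it follows that $V_N(\omega,0)\ge1+r_N^2/(2d)$. By a comparison of volumes, some $\omega$ has $r_N$ at least a constant times $N^{-1/d}$. Hence $\alpha\le2/d$.

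If real data are allowed, take $d=1$. Let $\zeta$ be a point of the circle which is not a root of unity, but is approximated sufficiently fast by roots of unity. The same bound then shows that the uniform error can exceed any prescribed null sequence infinitely often.

## 4. Non-Computable Efficient Optima

A sequence $x$ is *computable* if some algorithm, given $j$ and $l$, returns a rational vector within $2^{-l}$ of $x_j$. Under bounded reachability, Theorem 3.9 supplies a computable $\epsilon$-efficient strategy for each $\epsilon>0$. We now show that this fails for $\epsilon=0$, and that it can fail for every $\epsilon$ without reachability.

The constructions use three known devices. These are the priority method of computability theory [17], the coding of stacks by real numbers [9], and the placing of a computation on a parabola to keep it in convex position [13]. Löfberg [10] has shown that closed-loop stability is undecidable in linear rolling horizon control. Our concern is instead with the solutions of a single fixed problem. Notation is local to this section.

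**4.1 Lemma.** *There is a computable sequence of rational polytopes $G_j\subseteq[0,2]^2\times[0,2]^2$ for which infinite sequences with $s_0=0$ and $(s_{j-1},s_j)\in G_j$ exist, but none is computable.*

*Proof.* We assign binary digits to positions $1,2,\ldots$ in stages, using a list of all programs. At stage $j$, let $i_1<i_2<\cdots$ be the unassigned positions up to $j$. Look for the least $l$ which has not yet acted, such that $i_l$ exists and program $l$, on input $i_l$, returns a rational $r$ within $j$ steps. If there is one, then $l$ *acts*. It assigns $0$ to $i_l$ if $r\ge\frac12$, and $1$ otherwise. It also assigns $0$ to all later unassigned positions up to $j$.

Each program acts at most once, and $i_l$ changes only when a program numbered at most $l$ acts. So $i_l$ is eventually defined and constant. Hence every program which returns a rational on all inputs eventually acts.

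For a binary word $w$ of length $j$, put $\xi(w)=\sum_{i\le j}w_i9^{i-j}$ and $v(w)=(\xi(w),\xi(w)^2)$. Write $w|i$ for its first $i$ digits. Let $G_j$ be the convex hull of the pairs $(v(w|j-1),v(w))$, over the words of length $j$ which respect the assignments made through stage $j$. An infinite word respecting all assignments gives a feasible sequence.

Suppose $s$ is feasible and computable. Then some program returns, for each $i$, the first coordinate of $s_i$ to within $\frac18$. Let it act on position $i$ at stage $j$, and let $u$ be one of the words used for $G_j$. For $l\le j$, define the affine function
$$q_l(a,a')=a'-2\xi(u|l)\,a+\xi(u|l)^2,$$
so that $q_l(v(w))=(\xi(w)-\xi(u|l))^2$. All words used for $G_j$ agree in positions $i,\ldots,j$. Hence $q_j(s_j)\le81^{i-j}/64$.

Deleting the last digits of two words of equal length multiplies the distance between their values of $\xi$ by at most $9$. So $q_{l-1}(s_{l-1})\le81\,q_l(s_l)$, since this holds at the vertices of $G_l$. Therefore $q_i(s_i)\le\frac1{64}$.

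As $s_i$ lies on or above the parabola, its first coordinate is within $\frac18$ of $\xi(u|i)$, and hence within $\frac14$ of $u_i$. Thus $|r-u_i|\le\frac38$, contrary to the choice of $u_i$. □

The next lemma removes the dependence on time. It shows that four extra state variables, subject to fixed linear inequalities, can run any program. For a set $P$ of pairs, a *$P$-path* is a sequence whose consecutive pairs lie in $P$.

**4.2 Lemma.** *Let $B'$ be a rational box. Suppose given finitely many non-empty rational polytopes in $B'\times B'$, called moves, one of which is the diagonal, or idle move. Into any computable infinite sequence of moves we can insert idle moves, to obtain a computable sequence $M_1,M_2,\ldots$ with the following property. There are a rational polytope $P\subseteq(\mathbb R^4\times B')^2$ and a rational $o\in\mathbb R^4$ such that the projections to $B'$ of the infinite $P$-paths from $(o,u_0)$ are exactly the sequences from $u_0$ with $(u_{j-1},u_j)\in M_j$ for all $j$.*

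*Proof.* We use a machine with finitely many control states $q=0,1,\ldots$ and two stacks of symbols from $\{1,\ldots,m-1\}$. An empty stack reads as $0$. At each step, the machine pops the first stack. Depending on $q$ and the symbol read, it emits a move, changes state, and does one of two things. Either it pushes a symbol on the second stack or, only if it has read $0$, it exchanges the stacks. Such a machine sweeps back and forth over a tape which it can lengthen. It can therefore simulate any Turing machine, and so emit the given moves with idle moves in between.

Let $b\ge2m$ be an integer, and code a stack $d_1d_2\cdots$ by $\sum_id_ib^{1-i}\in[0,m]$. Let $x$ be $qm$ plus the code of the first stack, and let $y$ be the code of the second. We use four variables $\zeta=(x,\hat x,y,\hat y)$, where $\hat x=x^2$ and $\hat y=y^2$ on the true run. Let $o$ be their initial value.

Let $i=qm+d_1$ index the $I$ pairs of control state and symbol. Define $r$ and $\hat r$ by
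$$x-i=r/b,\qquad\hat x-2ix+i^2=\hat r/b^2.$$
Let $\Pi_i$ be the polytope on which $r,y\in[0,m]$ and $\hat r,\hat y\in[0,m^2]$. For an exchange step, we also require $r=\hat r=0$. Let $a$ be $m$ times the next control state. Define an affine mapping $f_i$ on $\Pi_i$ by
$$f_i(\zeta)=\begin{cases}\big(a+r,\ a^2+2ar+\hat r,\ d+y/b,\ d^2+2dy/b+\hat y/b^2\big)&\text{for a push of }d,\\ \big(a+y,\ a^2+2ay+\hat y,\ 0,\ 0\big)&\text{for an exchange.}\end{cases}$$
Let $P$ be the convex hull of the union, over $i$, of the product of the graph of $f_i$ with the move emitted at $i$. The true run, together with any $u$ obeying the moves, is a $P$-path.

For the converse, put $g(\zeta)=x^2-\hat x$, $h(\zeta)=\max(0,\hat y-y^2)$ and $\Phi=g-h$. In both cases of the definition,
$$\Phi(f_i(\zeta))\ge b^2g(\zeta)-h(\zeta),\qquad\forall\zeta\in\Pi_i.$$
A transition of $P$ has $\zeta=\sum_ip_i\zeta_i$ and $\zeta'=\sum_ip_if_i(\zeta_i)$, where $\zeta_i\in\Pi_i$ and $p$ is a probability vector. Let $\eta=1-\max_ip_i$. The first coordinates of the $\zeta_i$ are at least $\frac12$ apart, so their variance under $p$ is at least $\eta/(4I)$. Hence
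$$\sum_ip_i\,g(\zeta_i)\ge g(\zeta)+\frac{\eta}{4I}.$$

All the points involved lie in a box independent of $b$, on which $\Phi$ and $h$ are Lipschitz. For either function, the value at a $p$-average and the $p$-average of the values differ by at most $\Gamma\eta$, with $\Gamma$ independent of $b$. Indeed, both are within a constant times $\eta$ of the value at the point of largest weight. Thus, for $b$ large enough,
$$\Phi(\zeta')\ \ge\ b^2g(\zeta)-h(\zeta)+\Big(\frac{b^2}{4I}-2\Gamma\Big)\eta\ \ge\ b^2\Phi(\zeta)+\eta.$$

Now $\Phi(o)=0$, and $\Phi$ is bounded along any $P$-path. So $\eta=0$ at every step of an infinite $P$-path from $(o,u_0)$. Since the $\Pi_i$ are disjoint, the path follows the true run and obeys its moves. □

**4.3 Lemma.** *There are a rational box $B\subseteq\mathbb R^9$ with non-empty interior, a rational polytope $P\subseteq B\times B$, and a rational $b_0\in B$, such that infinite $P$-paths from $b_0$ exist, but none is computable.*

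*Proof.* Use registers $(s,t,a)\in[0,2]^2\times[0,2]^2\times[-1,1]$, initially zero. Besides the idle move, take the following moves, in which registers not mentioned are unchanged:

- *choose*: $s'=t$, and $t'$ is arbitrary;
- *add* $v$, for $v\in\{-1,0,1\}^5$: $\ a'=a/2+v\cdot(s,t,1)/18$;
- *test*: $a\le0$ and $a'=0$.

An integer vector can be written as $\sum_{l=0}^{l_0}2^lv_l$, with $v_l\in\{-1,0,1\}^5$. Starting from $a=0$, adding $v_0,\ldots,v_{l_0}$ in turn keeps $|a|\le1$. It leaves in $a$ a positive multiple of the inner product of that vector with $(s,t,1)$. Thus any rational linear inequality on $(s,t)$ can be tested.

For $j=1,2,\ldots$, make one choice, and then test the inequalities which define $G_j$. The possible sequences of choices are exactly the sequences of Lemma 4.1. Apply Lemma 4.2, and let $B$ be a large enough box. The times of the choices are computable, so a computable $P$-path would contradict Lemma 4.1. □

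**4.4 Theorem.** *(i) There is a stationary linear program with $n=10$ and $D=S\times S$ in which no efficient strategy is computable. For each discount factor in $(0,1)$, no strategy of least discounted cost is computable either.*

*(ii) There is a stationary linear program with $n=11$ and non-negative linear cost, without bounded reachability, in which some strategy has total cost zero, while every computable strategy $x$ satisfies*
$$\liminf_{N\to\infty}\ \Delta_N(x)/N>0.$$
*In particular, no computable strategy is average optimal, or $\epsilon$-efficient for any $\epsilon$.*

*Proof.* Let $g(s,s')$ be the maximum-norm distance to the polytope $P$ of Lemma 4.3, scaled by a positive rational so that $g\le\frac14$ on $B\times B$. This is a maximum of finitely many rational affine functions.

(i) Take states $(s,a)\in B\times[0,1]$, initial state $(b_0,0)$, and cost
$$\max\{0,\ a'-2a,\ g(s,s')-a\}.$$
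The strategies of cost zero are the infinite $P$-paths with $a\equiv0$. These exist, and they are the least cost strategies with or without discounting.

Let $e$ consist of the center of $B$ and $a=\frac12$. The cost vanishes on a full neighborhood of $(e,e)$. So the conclusion of Lemma 2.2 holds with $\mu=0$ and $p=0$, and there are no critical roots. By Theorem 3.8, the efficient strategies are exactly those of cost zero.

(ii) Take states $(s,a,l)\in B\times[0,1]^2$, initial state $(b_0,0,0)$, cost $a'$, and constraints
$$a'\ge a,\qquad l'\le l+a',\qquad g(s,s')\le l+a'.$$
Every state has a successor with $a'=1$. The strategies with $a\equiv0$ are the infinite $P$-paths, with $l\equiv0$. They cost nothing and are not computable. So a computable strategy $x$ has $a_j\ge\bar a>0$ for all large $j$, and its cost grows linearly.

Put $k=\lceil1/\bar a\rceil$. For large $N$, the state $x_N$ can be reached at cost at most $k$, as follows. Use a zero-cost strategy for $N-k$ periods. For the next $k-1$ periods, set $a=a_N$ and raise $l$ as fast as allowed, while $s$ continues along the $P$-path. Then $l+a_N\ge1$, so the last step can go to $x_N$. Hence $\Delta_N(x)\ge C_N(x)-k$. □

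## 5. Application to Production Planning

We take up a multi-product version of the model in [16, section 4], with constant data and convex, piecewise linear costs. Suppose:

- the demand vector in each period is $d$, and backlogging is not permitted;
- the production vector $y_j$ lies in a polytope $Y$ of non-negative vectors, which describes shared capacities and has $d$ in its interior;
- the inventory vector $s_j=s_{j-1}+y_j-d$ must satisfy $0\le s_j\le b$;
- the cost in period $j$ is a maximum of finitely many affine functions of $(s_{j-1},y_{j-1},y_j)$;
- all data, including the initial inventory and the preceding production vector, are rational and feasible.

The cost may thus include holding, overtime and production smoothing charges. We take the state to be $(s_{j-1},s_j)$, which determines both the inventory and the latest production vector.

**5.1 Theorem.** *Theorems 3.7, 3.8 and 3.9 apply to this model. In particular, there are a rational inventory vector $s^*$ and an $\alpha>0$ such that fixed or rolling horizon planning over $N$ periods, with terminal conditions $s_N=s^*$ and $y_N=d$, is $O(N^{-\alpha})$-efficient for all sufficiently large $N$.*

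*Proof.* The states form the polytope of all $(u,u')\in[0,b]^2$ with $u'-u+d\in Y$. Since $d$ is interior to $Y$, there is an $R$ such that any two inventory vectors are joined by $R-1$ equal feasible steps. One more step then reaches any prescribed state. So bounded reachability holds. The steady state of Lemma 2.2 has the form $(s^*,s^*)$. □

No uniqueness of the optimal steady state or of the finite horizon plans is needed here.

Finally, the quasi-periodic term of Theorem 3.7 can occur even for one product. Take $d=1$, $b=2$ and $Y=[0,2]$. Charge the deviation from a proportional adjustment rule,
$$\big|\,y_j-y_{j-1}+\tfrac12(s_{j-1}-1)\,\big|.$$
Put $\lambda=(3+i\sqrt7)/4$ and $\zeta_j=(s_j-1)-\bar\lambda(s_{j-1}-1)$. The cost is then $|\zeta_j-\lambda\zeta_{j-1}|$, and $\mu=0$.

Let $x$ be a state whose coordinate $\zeta$ is small and non-zero. Its zero-cost orbit is feasible. By the triangle inequality and Lemma 2.1,
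$$|\zeta|\,|\lambda^N-1|\ \le\ V_N(x,x)\ =\ O(|\lambda^N-1|),\qquad\forall N\ge2R.$$
Since $\lambda$ is not an algebraic integer, it is not a root of unity. Hence $V_N(x,x)$ converges along no arithmetic progression of horizons, which cannot happen when there are finitely many states.
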